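# The Optimal Rank in the Order-Statistic Bound for Random Multidimensional Assignment Problems of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krokhmal, Grundel and Pardalos analyzed the random $d$-dimensional assignment problem of side $n$ through a distribution-free inequality. It bounds the expected optimum by $n$ times the mean of the $\alpha$-th smallest of $n^{d-1}$ costs, where $\alpha=\lceil (n^n/n!)^{(d-1)/n}\rceil$. We determine asymptotically the least rank that can stand in place of $\alpha$, for $d\to\infty$ with $d\ge5\ln\ln n$. For fixed $n\ge3$ this rank is asymptotic to $c_n(n^n/n!)^{(d-1)/(n-1)}$ with an explicit constant $c_n$, so the original inequality is false and its rank is exponentially too small. If $n\to\infty$ as well, the same formula holds with constant 1. For large $n$ and $d\ge 5\ln\ln n$, the original inequality changes from true to false at $d=2\ln n+\ln\ln n-2\ln\ln\ln n+1+\ln2+o(1)$.

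**Keywords:** multidimensional assignment problem, order statistics, distribution-free bounds, random hypergraphs, large deviations

## 1 Introduction

An instance of the axial Multidimensional Assignment Problem (MAP), introduced by Pierskalla [14], attaches a cost $c_v$ to each *cell* $v$ of $V=\{1,\dots,n\}^d$. An *assignment* is a set of $n$ cells, no two of which agree in any coordinate. There are $n!^{d-1}$ assignments, and one seeks the cheapest. We take $d,n\ge3$, let the costs be iid with a distribution $F$ of finite mean, and write

$$Z^*_{d,n}=\mathsf E\Big[\min_M\sum_{v\in M}c_v\Big].$$

Most work on random assignment fixes the distribution. For $d=2$ and exponential costs, Aldous [1] proved convergence to $\pi^2/6$. For fixed $d\ge3$, Martin, Mézard and Rivoire [12] gave cavity predictions, and Frieze and Sorkin [5] found the order of the optimum up to a logarithm. Frankston, Kahn, Narayanan and Park [4] then showed that it is $\Theta(n^{2-d})$.

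Krokhmal, Grundel and Pardalos [11] treat many distributions at once. Put

$$\kappa=n^{d-1},\qquad a=\Big(\frac{n^n}{n!}\Big)^{\frac{d-1}{n}},\qquad \rho=\Big(\frac{n^n}{n!}\Big)^{\frac{d-1}{n-1}},$$

and let $X_{(r|\kappa)}$ be the $r$-th smallest of $\kappa$ independent samples from $F$. The upper bounds in [11] rest on Lemma 2 of that paper, which is quoted from [6]. It asserts that

$$Z^*_{d,n}\le n\,\mathsf E X_{(r|\kappa)}\tag{1}$$

holds with $r=\alpha:=\lceil a\rceil$ for every $F$ with a continuous density and a finite mean. The rank $\alpha$ comes from a first-moment count, which does not by itself guarantee that a cheap assignment exists.

We ask which ranks work. Let $R_{d,n}$ be the least $r$ such that (1) holds for every $F$ with a finite mean. It exists, because $r=\kappa$ qualifies. Requiring a continuous density does not change $R_{d,n}$, since adding independent smooth noise in $[0,\varepsilon]$ moves each side of (1) by at most $n\varepsilon$.

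We prove three results.

- For fixed $n\ge3$ and $d\to\infty$, we have $R_{d,n}\sim c_n\rho$ with an explicit $c_n$ (Theorem 1). For example, $R_{d,3}$ grows like $0.230\cdot4.5^{(d-1)/2}$, whereas $\alpha$ grows like $4.5^{(d-1)/3}$.
- For large $n$ and $d\ge5\ln\ln n$, the claim $R_{d,n}\le\alpha$ is true below a threshold near $d=2\ln n$ and false above it. We locate the threshold to within $o(1)$ (Theorem 2).
- For $n\to\infty$ and $d\ge5\ln\ln n$, we have $R_{d,n}\sim\rho$ (Theorem 3).

We do not settle the range $d<5\ln\ln n$, which includes fixed $d$ with $n\to\infty$. We know of no earlier determination of the order of $R_{d,n}$ for growing $d$.

The difficulty is that (1) must hold for every $F$. If each cell is kept with probability $t/\kappa$, we need the probability that no assignment survives to decay essentially like $e^{-t}$, with constant exactly 1 in the exponent. Threshold theorems [4, 13] do not give this rate, and for $t\le\kappa/2$ the exponent in Janson's inequality [7] is at most $t/n$.

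We obtain the rate by combining Russo's formula [15] with the fragment count of Park and Pham [13], which descends from [2, 4]. Bounding a logarithmic derivative and integrating is the strategy of the occupancy method; see [3]. Fragments and pivotal counts also appear in the recent preprints [17, 18]. The value of $c_n$ comes from a Bethe formula of Jenssen, Perkins, Potukuchi and Simkin [8, 9].

Section 2 reduces the problem to the tail of a hitting time and bounds its hazard rate. Section 3 proves the three theorems. Section 4 gives numerical values and explicit counterexamples.

## 2 A hitting-time representation and auxiliary lemmata

Give each cell an independent Poisson clock of rate $1/\kappa$, and let $T_v$ be the first ring of $v$. The set $W_t=\{v:T_v\le t\}$ contains each cell independently with probability $p=1-e^{-t/\kappa}$. Call a set of cells *feasible* if it contains an assignment. Define

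$$\tau=\min\{t:W_t\text{ is feasible}\},\qquad Q(t)=\mathsf P(\tau>t),\qquad h(t)=-Q'(t)/Q(t).$$

For $m>0$, let $\Lambda_m(t)=t-m-m\ln(t/m)$ when $t\ge m$, and let $\Lambda_m(t)=0$ otherwise. This function is nonincreasing in $m$, and $\Lambda_{c\rho}(s\rho)=\rho\Lambda_c(s)$. For $t\ge m$ we have $\Lambda_m'(t)=1-m/t$ and $\Lambda_m(t)\le(t-m)^2/(2m)$.

**Lemma 1** *If $Q(t)>ne^{-\Lambda_m(\kappa p)}$ for some $t$, then $R_{d,n}>\lceil m\rceil$. In particular, this conclusion holds if some $p\in(0,1)$ satisfies*

$$\Lambda_m(\kappa p)>\ln n+\frac{(\kappa p/a)^n}{1-p^n}.\tag{2}$$

**Proof:** Let each cost be 0 with probability $p$ and 1 otherwise. Then $Z^*_{d,n}\ge Q(t)$, while Chernoff's bound gives

$$\mathsf EX_{(\lceil m\rceil|\kappa)}\le\mathsf P(\mathrm{Bin}(\kappa,p)\le m)\le e^{-\Lambda_m(\kappa p)}.$$

This proves the first claim. For the second, use $n!^{d-1}=(\kappa/a)^n$ and Harris's inequality:

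$$Q(t)\ge(1-p^n)^{n!^{d-1}}\ge\exp\Big(-\frac{(\kappa p/a)^n}{1-p^n}\Big).\tag{3}$$

■

**Lemma 2** *Let $r$ be an integer with $100\le r\le\kappa$, and put $m=r-2\sqrt r$. Suppose that $Q(1.1r)\le0.1$ and*

$$G(t):=\min\Big\{Q(t),\ \frac1n+\frac1t\int_t^\infty Q(u)\,\mathrm du\Big\}\le e^{-1-\Lambda_m(t)}\qquad\text{for all }t\ge r-1.\tag{4}$$

*Then $R_{d,n}\le r$.*

**Proof:** Realize the costs as $c_v=F^{-1}(1-e^{-T_v/\kappa})$, a nondecreasing function of $T_v$. Choose an assignment in $W_\tau$ by a rule that depends only on this set. Let $T$ be the first ring of a uniformly chosen cell of that assignment.

Among $\kappa$ given cells, the number that have rung by time $t$ is at most their total number of rings, which is $\mathrm{Poi}(t)$. By stochastic domination, it therefore suffices to prove

$$\mathsf P(T>t)\le\mathsf P(\mathrm{Poi}(t)\le r-1)\qquad\text{for all }t>0.\tag{5}$$

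Condition on $\tau$, on $W_\tau$ and on the cell that arrives at time $\tau$. The first rings of the other cells of $W_\tau$ are then exponential variables conditioned to be less than $\tau$. Their densities decrease, so

$$\mathsf P(T\le t\mid\tau)\ge(1-1/n)\min\{1,t/\tau\}.\tag{6}$$

Together with $T\le\tau$, this gives $\mathsf P(T>t)\le G(t)$.

Suppose $t\ge r-1$. There are at least $\sqrt r$ integers $j$ in $[m,r-1]$. Since $j!\le e\sqrt j\,(j/e)^j$, each of them satisfies $\mathsf P(\mathrm{Poi}(t)=j)\ge e^{-1-\Lambda_m(t)}/\sqrt r$. Thus (4) implies (5).

On $[0,r-1]$, the function $\mathsf P(\mathrm{Poi}(t)\ge r)$ is convex and vanishes at 0. At $r-1$ it is at most $1/2$, because an integer Poisson mean is a median. Hence it is at most $t/(2(r-1))$. On this interval (6) gives

$$\mathsf P(T\le t)\ge\frac23\cdot0.9\cdot\frac t{1.1r}\ge\frac t{2(r-1)},$$

which completes the proof of (5). ■

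We next bound the hazard rate $h$. Let $M$ be a uniformly random assignment, independent of the clocks. A given set of $j\le n$ cells lies in $M$ with probability at most $\ell_j\kappa^{-j}$, where

$$\ell_j=\prod_{i=0}^{j-1}(1-i/n)^{-(d-1)}.$$

For $1\le k\le n$, define the nonincreasing function

$$\Phi_k(t)=\frac1k\sum_{j=1}^k\binom kj\ell_j\,t^{1-j}.$$

Let $\mathcal U$ be an increasing family of subsets of $V$. A cell of $Y\in\mathcal U$ is *essential* if deleting it takes $Y$ out of $\mathcal U$. Let $N(Y)$ count the essential cells, with $N(Y)=0$ for $Y\notin\mathcal U$. Let $\nu_{\mathcal U}(Y,M)$ be the least size of a set $S\subseteq M$ with $Y\cup S\in\mathcal U$, or $\infty$ if there is none.

**Lemma 3** *Put $\theta=\kappa(e^{t/\kappa}-1)$, so that $\theta\ge t$. For $1\le j\le n$,*

$$\mathsf P\big(\nu_{\mathcal U}(W_t,M)=j\big)\le\ell_j\,\theta^{-j}\,\mathsf E\binom{N(W_t)}j.\tag{7}$$

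*If the minimal members of $\mathcal U$ have at most $k$ cells, then $N\le k$, and $q(t)=\mathsf P(W_t\notin\mathcal U)$ satisfies*

$$-q'(t)\ge\frac{\mathsf P(M\in\mathcal U)}{\Phi_k(\theta)}\,q(t).\tag{8}$$

*In particular, $1/h(t)\le\Phi_n(\theta)\le\Phi_n(t)$.*

**Proof:** A set $S$ attaining $\nu_{\mathcal U}(W_t,M)$ is disjoint from $W_t$, and all its cells are essential for $Y=W_t\cup S$. For each $Y$ there are $\binom{N(Y)}j$ sets $S$ of $j$ essential cells. Since $p/(1-p)=\theta/\kappa$, each of them satisfies

$$\mathsf P(W_t=Y\setminus S,\ S\subseteq M)\le\ell_j\,\theta^{-j}\,\mathsf P(W_t=Y).$$

Summing over $Y$ and $S$ proves (7).

The essential cells of $Y$ lie in every minimal member contained in $Y$. Hence $N\le k$ and $\binom Nj\le\frac Nk\binom kj$. If $W_t\notin\mathcal U$ and $M\in\mathcal U$, then $1\le\nu_{\mathcal U}(W_t,M)\le k$. These two events are independent, so (7) gives

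$$q(t)\,\mathsf P(M\in\mathcal U)\le\Phi_k(\theta)\,\mathsf EN(W_t)/\theta.$$

By Russo's formula, $-\mathrm dq/\mathrm dp=\mathsf EN(W_t)/p$, that is, $-q'(t)=\mathsf EN(W_t)/\theta$. This proves (8). For the last claim, take $\mathcal U$ to be the family of feasible sets. ■

**Lemma 4** *For $1\le j\le n$ we have $\ell_j\le\rho^{j(j-1)/n}$. Moreover, let $C_0=(5e^2)^4$. If $\rho\ge C_0n$ and $t\ge a$, then*

$$\frac1{h(t)}\le1+\frac a{2t}+\Big(\frac at\Big)^{n-2}+\frac1n\Big(\frac\rho t\Big)^{n-1}.\tag{9}$$

**Proof:** The ratio $-\ln(1-i/n)/i$ increases with $i$. Hence $\ln\ell_j/(j(j-1))$ increases with $j\ge2$. As $\ell_1=1$ and $\ell_n=\rho^{n-1}$, the first claim follows.

The $j$-th term of $\Phi_n(t)$ is therefore at most $b_j(a/t)^{j-1}$, where

$$b_j=\frac1n\binom nj\rho^{-(j-1)(n-1-j)/n}=b_{n-j}.$$

The indices $j=1$, $n-1$ and $n$ give the first, third and fourth terms of (9). For $2\le j\le n/2$ we have $(n-1-j)/n\ge1/4$ and $n^{(j+1)/n}\le j+1$. Thus

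$$b_j\le\frac{\big((j+1)\,C_0^{-1/4}\big)^{j-1}}{j!}\le\big(e^2C_0^{-1/4}\big)^{j-1}=5^{1-j}.$$

By symmetry, $\sum_{j=2}^{n-2}b_j\le1/2$, which gives the second term. ■

## 3 Main results

### 3.1 A fixed number of elements in each dimension

Fix $n\ge3$. For $s\ge0$, let $x=x(s)\in(0,1]$ be the solution of $x=\exp(-(sx)^{n-1})$. Put

$$s_0=\Big(\frac e{n-1}\Big)^{1/(n-1)},\qquad J(s)=s\big[n(1-x)+(n-1)x\ln x\big].$$

Implicit differentiation gives $J'(s)=n(1-x)$. Since $1-x\le s^{n-1}$, we have $0<J(s)\le s^n$ for $s>0$.

The next lemma is the Bethe formula of [8, 9] in our setting, and we claim no novelty for it. We include a direct proof, using a telescoping recursion of the kind used by Weitz [16].

**Lemma 5** *As $d\to\infty$, $-\rho^{-1}\ln Q(s\rho)\to J(s)$ uniformly on $[0,s_0]$.*

**Proof:** Fix $s\in(0,s_0)$, and put $t=s\rho$ and $W=W_t$. At most $\Delta_j=(n-j)!^{d-1}$ assignments contain $j$ given cells, with equality for $j=1$. We have $\rho/\kappa=\Delta_1^{-1/(n-1)}$, and $(i!)^{1/i}$ is strictly increasing. Therefore

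$$p\to0,\qquad\Delta_1p^{n-1}\to s^{n-1},\qquad\Delta_jp^{n-j}\to0\quad(2\le j\le n-1).\tag{10}$$

For $B\subseteq V$, a *$B$-list* is a family $\mathcal L$ that contains all assignments and whose members all have the form $M\setminus B'$, with $M$ an assignment and $B'\subseteq B$. Let $\pi(\mathcal L)$ be the probability that $W$ contains no member of $\mathcal L$. Set

$$\mathcal L/v=\mathcal L\cup\{S\setminus\{v\}:S\in\mathcal L\},\qquad f(\mathcal L,v)=\pi(\mathcal L/v)/\pi(\mathcal L).$$

Note that $W$ contains no member of $\mathcal L/v$ exactly when $W\cup\{v\}$ contains no member of $\mathcal L$.

Call $(\mathcal L,v)$ *$b$-admissible* if $\emptyset\notin\mathcal L/v$ and $\mathcal L$ is a $B$-list for some $B$ with $v\notin B$ and $|B|\le b$. Define

$$x_-=\inf_b\liminf_{d\to\infty}\min f,\qquad x_+=\sup_b\limsup_{d\to\infty}\max f,$$

where the minimum and maximum run over $b$-admissible pairs. We show that $x_-=x_+=x(s)$.

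Fix $b$ and a $b$-admissible pair. All estimates below are uniform over such pairs. Call an assignment $M\ni v$ *regular* if it misses $B$ and $M\setminus\{v\}$ contains no member of $\mathcal L$.

We first check that all but $o(\Delta_1)$ assignments through $v$ are regular. At most $b\Delta_2$ of them meet $B$. If $M$ misses $B$ and is not regular, then $M\setminus\{v\}$ contains a member $M'\setminus B'$ of size $n-j$, for some $1\le j\le n-1$. The case $j=1$ is impossible, because $n-1$ cells determine an assignment. Each other value of $j$ accounts for

$$O(\Delta_j\Delta_{n-j+1})=O\Big(\Delta_1\tbinom{n-1}{j-1}^{-(d-1)}\Big)=o(\Delta_1)$$

assignments $M$.

Now build $\mathcal L/v$ from $\mathcal L$ one set at a time. Start with the sets $M\setminus\{v\}=\{u_1,\dots,u_{n-1}\}$ for regular $M$. Adding such a set to the current list $\mathcal L'$ multiplies $\pi$ by

$$1-p^{n-1}\prod_{i=1}^{n-1}f(\mathcal L'/u_1/\cdots/u_{i-1},\,u_i).$$

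No member of $\mathcal L'$ lies in $M\setminus\{v\}$, so every pair in this product is $(b+n)$-admissible.

By Harris's inequality, adding any remaining set $S$ multiplies $\pi$ by a number in $[1-p^{|S|},1]$. These sets are nonempty and come from irregular assignments. By (10),

$$\sum_Sp^{|S|}=o(\Delta_1p^{n-1})+O\Big(p+\sum_{j=2}^{n-1}\Delta_jp^{n-j}\Big)=o(1).$$

It follows that $x_+\le\exp(-(sx_-)^{n-1})$ and $x_-\ge\exp(-(sx_+)^{n-1})$.

Put $z_\pm=x_\pm^{n-1}$, $\beta=(n-1)s^{n-1}<e$ and $g(z)=e^{-\beta z}$. Then $z_+\le g(g(z_+))$ and $z_-\ge g(g(z_-))$. Since $(g\circ g)'=\beta^2ge^{-\beta g}\le\beta/e<1$, we get $z_+=z_-$. Hence $x_\pm=x(s)$.

Finally, let $\mathcal L_0$ be the list of all assignments. Each absent cell arrives at rate $1/\kappa$, so

$$h(t)=\frac1\kappa\sum_{v\in V}\big(1-f(\mathcal L_0,v)\big).$$

Thus $0\le h\le n$ and $h(s\rho)\to J'(s)$. Bounded convergence completes the proof. ■

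**Theorem 1** *Fix $n\ge3$. The equation*

$$y\ln y=(n-1)\,\xi\ln\xi,\qquad\text{where }\ \xi=1-\frac{1-y}n,\tag{11}$$

*has exactly one root $y\in(0,1)$. For this root, put $c_n=(y/\xi)(-\ln\xi)^{1/(n-1)}$. Then*

$$R_{d,n}=(c_n+o(1))\Big(\frac{n^n}{n!}\Big)^{\frac{d-1}{n-1}},\qquad d\to\infty.$$

**Proof:** Let $\bar c$ be the least $c>0$ such that $J\ge\Lambda_c$ on $[0,s_0]$. The bounds $0<J(s)\le s^n$ show that it exists and lies in $(0,s_0)$.

*Step 1: $\bar c=c_n$.* By minimality, $J(s)=\Lambda_{\bar c}(s)$ for some $s\in(\bar c,s_0]$. This point cannot be $s_0$, because

$$J'(s_0)=n\big(1-e^{-1/(n-1)}\big)>1>\Lambda_{\bar c}'(s_0).$$

So the derivatives also agree at $s$. With $y=\bar c/s$, the two equalities read $n(1-x)=1-y$ and $(n-1)x\ln x=y\ln y$. This is (11) with $\xi=x$, and $s=(-\ln\xi)^{1/(n-1)}/\xi$.

The difference of the two sides of (11) has second derivative $1/y-(n-1)/(n^2\xi)>0$, and it vanishes at $y=1$. The root in $(0,1)$ is therefore unique, and $\bar c=c_n$.

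*Step 2: the lower bound.* If $0<c<c_n$, then $J(s)<\Lambda_c(s)$ for some $s\le s_0$. At $t=s\rho$ we have $\kappa p\sim s\rho$. Lemmas 1 and 5 give $R_{d,n}>c\rho$ for large $d$.

*Step 3: a numerical inequality.* We claim that

$$\frac s{1+ns^{n-1}}\le c_n\qquad\text{for all }s\ge s_0.\tag{12}$$

The left side decreases on this range, so it suffices to take $s=s_0$.

For $n\ge4$ it is enough to show $c_n\ge s_0/(1+e)$. We may assume $2c_n\le s_0$. Then

$$(2c_n)^n\ge J(2c_n)\ge\Lambda_{c_n}(2c_n)=c_n(1-\ln2),$$

and therefore

$$\Big(\frac{2c_n}{s_0}\Big)^{n-1}\ge\frac{3(1-\ln2)}{2e}>0.55^3\ge0.55^{n-1}.$$

Hence $c_n>0.275\,s_0>s_0/(1+e)$.

For $n=3$, the left side of (12) at $s_0$ is $0.2296\ldots$. At the point $s=0.590475\ldots$ where $x(s)=0.8$, we have

$$J(s)/s<0.2430<0.2432<\Lambda_{0.23}(s)/s.$$

Hence $c_3>0.23$, and (12) follows.

*Step 4: the upper bound.* Fix $c_n<c<c'<s_0$. On $[c,s_0]$, the difference $J-\Lambda_c\ge\Lambda_{c_n}-\Lambda_c$ is bounded away from zero. By Lemma 5, there is $\delta>0$ such that, for large $d$,

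$$Q(t)\le e^{-\delta\rho-\Lambda_{c\rho}(t)}\tag{13}$$

whenever $c\rho\le t\le s_0\rho$.

For $t=s\rho\ge s_0\rho$, we combine (9), (12) and $a=o(\rho)$ to get

$$1-h(t)\le\frac1{1+ns^{n-1}}+\frac{2a}t\le\frac{c_n\rho+2a}t\le\frac{c\rho}t.$$

Thus $h\ge\Lambda_{c\rho}'$ on this range, and (13) holds for all $t\ge c\rho$. Lemma 2 now applies with $r=\lceil c'\rho\rceil$, since $r-2\sqrt r\ge c\rho$ for large $d$. Letting $c'\downarrow c_n$ completes the proof. ■

### 3.2 A growing number of elements in each dimension

In this subsection $n\to\infty$, and all estimates are uniform in $d$ over the stated ranges. Stirling's formula gives

$$\ln a=(d-1)\big(1-O(n^{-1}\ln n)\big).$$

In particular, $a\sim\rho\sim e^{d-1}$ when $d=O(\ln n)$.

Inequality (9) covers the range $\rho\ge C_0n$. For smaller $\rho$, we first reduce the number of missing cells in stages and then apply (8). The later stages are fast because small subsets of a random assignment are better spread than large ones. Scale-dependent spread was used in a similar way by Kahn, Narayanan and Park [10].

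**Lemma 6** *If $d\ge5\ln\ln n$ and $\rho<C_0n$, then $Q(t)\le\exp\big(a+O(\sqrt a)-t\big)$, uniformly in $t\ge0$.*

**Proof:** In this range $d=O(\ln n)$ and $\ln n\le e^{d/5}$. Hence $\ln^2\kappa=o(\sqrt a)$. Also,

$$\max_{\ln n\le j\le n/2}\ \rho^{j/n}/j\to0,\tag{14}$$

because the expression is log-convex in $j$ and tends to zero at both ends.

Write $\nu$ for $\nu_{\mathcal U}$ when $\mathcal U$ is the family of feasible sets. For a fixed set $Y$, put $\eta_k(Y)=\mathsf P(\nu(Y,M)>k)$. Let $k_i=\lfloor n/2^i\rfloor$, and let $I$ be the first index with $k_I\le100\ln\kappa$. Define stopping times by $\sigma_0=0$ and

$$\sigma_i=\min\{t\ge\sigma_{i-1}:\eta_{k_i}(W_t)\le i\kappa^{-3}\},\qquad1\le i\le I.$$

Each stage waits for an increasing property, and rings in disjoint time intervals are independent. So, conditionally on the past, the duration $\sigma$ of a stage has a submultiplicative tail. Suppose that $\mathsf P(\sigma>t)\le e^{b-t}$ on $[0,D]$ and that $\mathsf P(\sigma>D)\le e^{-D}/2$. Then

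$$\mathsf Ee^\sigma=1+\int_0^\infty e^t\,\mathsf P(\sigma>t)\,\mathrm dt\le1+2De^b.\tag{15}$$

*Step 1: the first stage.* Put $K=2e^{6C_0}$, take $1\le t\le Ka$, and let $w_j=\binom nj\ell_jt^{-j}$. For $i<n/2$ we have $\ell_{n-i}=a^n(i!/n^i)^{d-1}$ and $i!\le(n/3)^i$. Hence $w_{n-i}\le(a/t)^n(9t/3^d)^i$. As $t=O(e^d)$, it follows that

$$\sum_{j>n/2}w_j\le2(a/t)^n.\tag{16}$$

By (7) and Markov's inequality,

$$\mathsf P(\sigma_1>t)\le2\kappa^3(a/t)^n\,\mathsf P(N(W_t)>0).$$

Given $W_t$, a specified essential cell first rang after time $t-1$ with probability at least $1/(2t)$. In that case $W_{t-1}$ is infeasible. So $\mathsf P(N(W_t)>0)\le2t\,Q(t-1)$, and

$$\mathsf P(\sigma_1>t)\le\kappa^4(a/t)^nQ(t-1).\tag{17}$$

Put $a'=a+\sqrt a$ and $y=n/t$. We claim that

$$h(t)+y\ge1+y/3\qquad\text{for }a'\le t\le Ka.\tag{18}$$

This is immediate if $y\ge3/2$. Otherwise $1/(KC_0)\le y<3/2$, and we estimate $\Phi_n(t)=y^{-1}\sum_jw_j$ in three parts, using $w_j\le(y\rho^{j/n})^j/j!$ for the first two.

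- The terms with $j\le\ln n$ sum to at most $e^y-1+o(1)$.
- The terms with $\ln n<j\le n/2$ sum to $o(1)$, by (14).
- The terms with $j>n/2$ sum to $o(1)$, by (16).

Thus $h(t)\ge y/(e^y-1)-o(1)\ge1-y/2-o(1)$, which proves (18).

Integrate (18) from $a'$ to $t-1$ and substitute in (17). This gives $\mathsf P(\sigma_1>t)\le\kappa^4e^{a'+1-t}$ for $t\le Ka$; the bound is trivial when $t\le a'+1$. At $t=Ka$, the term $y/3$ contributes a further factor of at most $(2/K)^{n/3}\le e^{-2a}$. So (15) applies with $D=Ka$, and

$$\mathsf Ee^{\sigma_1}\le e^{a+O(\sqrt a)}.$$

*Step 2: the halving stages.* Let $1\le i<I$, and condition on the process up to time $\sigma_i$. Put $Y=W_{\sigma_i}$ and $k=k_i$. Let $\mathcal U_i$ be the increasing family generated by the sets $S$ with $|S|\le k$ for which $Y\cup S$ is feasible.

Let $W$ consist of the cells that ring in the next $D_i=16\rho^{k/n}$ units of time. Then

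$$\eta_{k_{i+1}}(Y\cup W)\le\eta_k(Y)+\mathsf P\big(k/2<\nu_{\mathcal U_i}(W,M)\le k\ \big|\ W\big).$$

By (7) and Lemma 4, the last term has mean at most $\sum_{j>k/2}\binom kj16^{-j}\le2^{-k}$. Markov's inequality, the bound $k>100\ln\kappa$ and (14) give

$$\mathsf P(\sigma_{i+1}-\sigma_i>D_i)\le\kappa^32^{-k}\le e^{-k/2}\le e^{-D_i}/2.$$

By (15) with $b=D=D_i$, the conditional mean of $e^{\sigma_{i+1}-\sigma_i}$ is at most $e^{2D_i}$. Moreover,

$$\sum_iD_i\le16\rho^{1/2}+16\rho^{1/4}\log_2n=O(\sqrt a).$$

Therefore $\mathsf Ee^{\sigma_I}\le e^{a+O(\sqrt a)}$.

*Step 3: completion.* Condition on the process up to time $\sigma_I$, and define $\mathcal U_I$ in the same way with $k=k_I$. Then $\mathsf P(M\in\mathcal U_I)\ge1-\kappa^{-2}$. For $j\le k$, Lemma 4 gives $\ell_j\le2^{j-1}$, so $\Phi_k(u)\le(1+2/u)^{k-1}\le e^{2k/u}$.

Consider the time needed for the newly ringing cells to form a member of $\mathcal U_I$. It is at least $\tau-\sigma_I$. By (8), its hazard rate at elapsed time $u$ is at least $1-\kappa^{-2}-2k/u$. Integrating from $u=1$ gives, conditionally,

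$$\mathsf P(\tau-\sigma_I>u)\le e^{-u+O(\ln^2\kappa)}\qquad\text{for }u\le\kappa^2,$$

where the bound is trivial for $u\le1$. Hence $Q(t)\le e^{-t+O(\ln^2\kappa)}\,\mathsf Ee^{\sigma_I}$, which proves the lemma for $t\le\kappa^2$.

For larger $t$, the bound $\ell_j\le\rho^{j-1}$ gives $\Phi_n(\theta)\le e^{n\rho/\theta}$. Since $\rho\le\kappa$, we get $1-h(t)\le n/(e^{t/\kappa}-1)$. The integral of the right side over $[\kappa^2,\infty)$ is $o(1)$, so the bound extends to all $t$. ■

We can now decide when the rank $\alpha$ of [11] is valid. Put

$$d^*(n)=1+\ln\frac{2n^2\ln n}{(\ln\ln n)^2}.$$

**Theorem 2** *For every $\varepsilon>0$ and all sufficiently large $n$:*

*(i) $R_{d,n}\le\alpha$ if $5\ln\ln n\le d\le d^*(n)-\varepsilon$;*

*(ii) $R_{d,n}>\alpha$ if $d\ge d^*(n)+\varepsilon$.*

**Proof:** Write $L=\ln\ln n$ and $A=a/n^2$.

(ii) Here $AL^2/2\ge(e^\varepsilon-o(1))\ln n$. Choose $\kappa p=ae^{y/n}$ with $y=L-\ln L$. Then $(\kappa p/a)^n=e^y=o(\ln n)$ and $p^n=e^y/n!^{d-1}\to0$. On the other hand,

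$$\Lambda_a(\kappa p)=a\big(e^{y/n}-1-y/n\big)\ge Ay^2/2\ge(e^\varepsilon-o(1))\ln n.$$

Thus (2) holds with $m=a$.

(i) Here $AL^2/2\le(e^{-\varepsilon}+o(1))\ln n$. We check the hypotheses of Lemma 2 for $r=\alpha$. Note that $a-3\sqrt a\le m\le a$.

*Case 1: $\rho<C_0n$.* By Lemma 6, there is $t_0\ge a$ with $t_0=a+O(\sqrt a)$ such that

$$Q(t)\le e^{-\sqrt a-(t-t_0)}\qquad\text{for }t\ge t_0.$$

Since $\Lambda_m(t_0)=O(1)$ and $\Lambda_m'\le1$, this gives (4) for $t\ge t_0$. It also gives $Q(1.1r)\to0$. For $r-1\le t\le t_0$, we have $G(t)\le1/n+O(a^{-1/2})\to0$ while $\Lambda_m(t)=O(1)$. So (4) holds there too.

*Case 2: $\rho\ge C_0n$.* Then $a\ge n$. Put

$$t_1=a(4\ln n)^{1/(n-1)},\qquad t_0=t_1+a/n+8\ln n.$$

We have $t_0-a=(1+o(1))aL/n+8\ln n$, and hence

$$\Lambda_m(t_0)\le\frac{(t_0-m)^2}{2m}\le\tfrac12\big((1+o(1))\sqrt A\,L+O(1)\big)^2\le(e^{-\varepsilon}+o(1))\ln n.\tag{19}$$

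For $t\ge t_1$, inequality (9) and the identity $\rho^{n-1}=a^n$ give

$$\frac1{h(t)}\le1+\frac{0.6a}t+\frac an\Big(\frac at\Big)^{n-1}\le2+\frac a{4n\ln n}.\tag{20}$$

It follows that $Q(t_0)\le n^{-4}$ and $\int_{t_0}^\infty Q\le1$. In particular, $Q(1.1r)\to0$. For $r-1\le t\le t_0$ we obtain

$$G(t)\le\frac1n+\frac{t_0-a+2}{a-1}=O\Big(\frac{\ln n}n\Big).$$

By (19), this proves (4) on that interval.

It remains to treat $t\ge t_0$. The function $n^{-1}(t-m)(a/t)^{n-1}$ decreases for $t\ge m(n-1)/(n-2)$, and hence for $t\ge t_1$. Its value at $t_1$ is

$$O\Big(\frac{AL+\sqrt A}{\ln n}\Big)=o(1).$$

The first inequality in (20) therefore gives $1/h(t)\le1+m/(t-m)$ for $t\ge t_1$. Equivalently, $h(t)\ge\Lambda_m'(t)$. Integrating from $t_0$ and using (19), we obtain $Q(t)\le n^{-3}e^{-\Lambda_m(t)}$ for $t\ge t_0$. This completes the proof of (4). ■

**Theorem 3** *As $n\to\infty$, uniformly over $d\ge5\ln\ln n$,*

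$$R_{d,n}=(1+o(1))\Big(\frac{n^n}{n!}\Big)^{\frac{d-1}{n-1}}.$$

**Proof:** Fix $\varepsilon\in(0,1/4)$. In this range $\rho/\ln n\to\infty$ and $\rho/\kappa\to0$.

For the lower bound, take $\kappa p=(1-\varepsilon)\rho$ and $m=(1-2\varepsilon)\rho$. Then $(\kappa p/a)^n=(1-\varepsilon)^n\rho=o(\rho)$, whereas $\Lambda_m(\kappa p)$ is a fixed positive multiple of $\rho$. So (2) holds, and $R_{d,n}>(1-2\varepsilon)\rho$.

For the upper bound, suppose first that $\rho<C_0n$. Then $d\le\ln n+O(1)$, and Theorem 2 gives $R_{d,n}\le\alpha\le\rho+1$.

Suppose instead that $\rho\ge C_0n$. For $t\ge(1+\varepsilon)\rho$ and large $n$, inequality (9) gives $1/h(t)\le1+\rho/t$. Thus $h(t)\ge\max\{1/2,\,1-\rho/t\}$. Take $r=\lceil(1+3\varepsilon)\rho\rceil$, so that $m=r-2\sqrt r\ge(1+2\varepsilon)\rho$. Integration gives

$$Q(t)\le e^{-\varepsilon\rho/2-\Lambda_m(t)}\qquad\text{for }t\ge m.$$

By Lemma 2, $R_{d,n}\le r$. ■

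## 4 Numerical values and explicit counterexamples

The table compares the growth of the rank $\alpha$ with that of the optimal rank, for fixed $n$ and $d\to\infty$.

| $n$ | growth factor of $\alpha$ per dimension | growth factor of $R_{d,n}$ per dimension | $c_n$ |
|---|---|---|---|
| 3 | 1.651 | 2.121 | 0.230 |
| 4 | 1.807 | 2.201 | 0.295 |
| 5 | 1.919 | 2.259 | 0.351 |

The rank $\alpha$ already fails at small sizes. Let $n=3$ and $d\ge8$, so that $a>33.4$. Take $m=a$ and $\kappa p=9a/4$. The left side of (2) is $a(5/4-\ln(9/4))>14.6$, and the right side is less than $12.5$. Hence $R_{d,3}>\alpha$ for every $d\ge8$.

The distributions supplied by Lemma 1 depend on $d$ and $n$. The rank $\alpha$ also fails for a single distribution in all large dimensions. Fix $n$, and let the costs be $U^\beta$ with $U$ uniform on $(0,1)$ and $\beta>0$. Applying (3) with $\kappa p=2a$ gives, as $d\to\infty$,

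$$Z^*_{d,n}\ge p^\beta Q(t)\ge\big(e^{-2^n}-o(1)\big)\,(2a/\kappa)^\beta.$$

On the other hand,

$$n\,\mathsf EX_{(\alpha|\kappa)}=n\,\frac{\Gamma(\alpha+\beta)\,\Gamma(\kappa+1)}{\Gamma(\alpha)\,\Gamma(\kappa+1+\beta)}\sim n\,(a/\kappa)^\beta.$$

So whenever $2^\beta>ne^{2^n}$, inequality (1) with $r=\alpha$ fails for all large $d$. These examples refute the bound used in [11], but they do not contradict the limiting values stated there for $d\to\infty$.

## Conclusions

For $d\to\infty$ with $d\ge5\ln\ln n$, we have found the least rank for which the order-statistic bound holds for all distributions of finite mean. Its exponent is $(d-1)/(n-1)$, in place of the first-moment exponent $(d-1)/n$. Its leading constant is $c_n$ for fixed $n\ge3$, and 1 when $n\to\infty$.

For large $n$ in this range, the original rank is valid up to the threshold $d^*(n)+o(1)$ and invalid beyond it. Below the threshold it cannot be lowered by any constant factor less than 1. Whether it is valid for fixed $d$ and large $n$ is not decided here.
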